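# A Sharp Tuning Threshold for the Global Oracle Property of Penalized Empirical Likelihood in the Sparse Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle property of the bias-corrected penalized empirical likelihood for the Cox model is known for a local maximizer, with a fixed number $p$ of covariates and a correctly specified model. We determine when it holds for the global maximizer. We assume covariates with exponential moments of all orders, nondegenerate information, and a SCAD-type penalty that charges $\tau_n\to\infty$ for each large coefficient. For fixed $p$ and $q\ge2$ nonzero coefficients, the maximizer over $\mathbb R^p$ has the oracle property if
$$\limsup_{n\to\infty}\frac{(q-1)\tau_n}{\log n}<K_*:=\min_{\theta>0}\frac{2(1+\cosh\theta)}{\theta}\approx4.467 .$$
No larger constant is valid for all such covariates. For Gaussian covariates under the Cox model, with censoring independent of the covariates, the exact threshold is $2K_*$. We also show that maximizing over a partial likelihood region removes this restriction. Under a minimum signal condition, the resulting estimator has the oracle property and obeys Wilks' theorem for $q\le p\le n^{1/2-\varepsilon}$, even if the hazards are not proportional.

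**Keywords:** Bias-corrected empirical likelihood; diverging dimension; global maximizer; model misspecification; oracle property; right censoring; Wilks' theorem

## 1 Introduction

Variable selection in the model of Cox (1972) is usually carried out by penalizing the partial likelihood; see Tibshirani (1997), Fan and Li (2002) and, for very high dimensions, Bradic *et al.* (2011). Wang, Wu and Zhao (2019) penalized instead the bias-corrected empirical likelihood (EL) of Sun *et al.* (2009) and Zhao and Jinnah (2012). Their main theorem asserts sparsity and asymptotic normality when $p$ is fixed, the model is correct, and the tuning parameter satisfies $\gamma_n\to0$ and $\sqrt n\gamma_n\to\infty$. The estimator is defined as the maximizer of the criterion, but the proof produces a local maximizer. They named fixed dimension and proportional hazards as two limitations of their work.

Penalized EL in growing dimension was studied by Tang and Leng (2010) and Leng and Tang (2012). For censored data, Wang and Xiang (2017) treated additive hazards, and Tang, Yan and Zhao (2020) treated a diverging number of general estimating equations. Chang *et al.* (2018) reached exponentially large dimensions for local optimizers of a different criterion, in which the Lagrange multiplier is also penalized. Shen and Xu (2026) allowed nearly $n^{2/3}$ equations for the unpenalized ratio at the true parameter.

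The closest work on global maximizers is Liang and Chen (2023). They proved consistency of the unpenalized EL estimator on a noncompact parameter space, for independent estimating functions that do not degenerate at infinity. Their theorem does not apply here, because the bias-corrected estimating functions are coupled through the risk sets. At a remote parameter value, one subject can have an estimating function of order $n$.

In this paper we obtain two improvements of the theorem of Wang, Wu and Zhao (2019), for SCAD-type penalties and covariates with all exponential moments.

1. For fixed $p$ we prove the oracle property of the maximizer over all of $\mathbb R^p$, under an upper bound on $n\gamma_n^2/\log n$ whose constant is best possible. Some such bound is necessary: the usual tuning conditions do not suffice, even for Gaussian covariates.
2. For the maximizer over a data-determined convex set, we prove the oracle property and Wilks' theorem without this bound, without proportional hazards, and with $p$ as large as $n^{1/2-\varepsilon}$.

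The main new tool is an entropy inequality for the weights within a risk set. It shows that the negative log EL ratio is at least $\{K_*-o_p(1)\}\log n$ everywhere outside a shrinking neighborhood of the truth. The matching examples use two known phenomena. EL can meet a false constraint by reweighting a few extreme observations (Schennach 2007), and exponential weights concentrate on a few extreme points, as in the random energy model (Derrida 1981).

Section 2 gives the estimators and the theorems. Section 3 contains two applications, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Let $T$ be a survival time, $C$ a censoring time and $x(t)\in\mathbb R^p$ a covariate process. Follow-up ends at time 1. Put $Z=\min(T,C)$, $N(t)=\mathbb I(Z\le t,\,T<C)$ and $Y(t)=\mathbb I(Z\ge t)$. We observe $n$ independent copies of $(x,N,Y)$, whose law may depend on $n$. Integrals are over $[0,1]$, $\mathbb P_n$ is the average over subjects, $\bar N=\mathbb P_nN$ and $F=\mathbb EN$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

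The log partial likelihood is the concave function
$$l_c(\beta)=\sum_{i=1}^n\int\Big[\beta^\top x_i(t)-\log\sum_{j=1}^nY_j(t)e^{\beta^\top x_j(t)}\Big]dN_i(t).$$
Let $\alpha^{(k)}(\beta,t)=\mathbb E\{x(t)^{\otimes k}Y(t)e^{\beta^\top x(t)}\}$. As in Struthers and Kalbfleisch (1986) and Lin and Wei (1989), the target $\beta_0$ solves
$$\mathbb E\int\{x-\alpha^{(1)}(\beta_0,\cdot)/\alpha^{(0)}(\beta_0,\cdot)\}\,dN=0 .$$
With $\alpha^{(k)}$ evaluated at $\beta_0$, define
$$\mu=\frac{\alpha^{(1)}}{\alpha^{(0)}},\qquad y^0=x-\mu,\qquad r^0=\frac{Ye^{\beta_0^\top x}}{\alpha^{(0)}},\qquad \omega=\mathbb E(r^0y^0y^{0\top}),$$
$$I=\int\omega\,dF,\qquad\psi=\int y^0(dN-r^0dF),\qquad S=\mathbb E\psi\psi^\top,\qquad J=IS^{-1}I .$$
Then $\mathbb E\psi=0$. Suppose the hazard is $h_0(t)e^{\beta^\top x(t)}$ and censoring is conditionally independent. In that case $\beta_0$ is the true coefficient, $\psi$ is a martingale integral, and $S=I=J$.

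The first $q\ge1$ coordinates of $\beta_0$ are nonzero and the others vanish. Vectors are split accordingly as $\beta=(\beta_{(1)},\beta_{(2)})$, matrices have blocks such as $J_{11}$, and $I_{\cdot1}$ denotes the first $q$ columns of $I$.

### 2.1 Penalized empirical likelihood for variable selection

Define the risk-set weights and the weighted mean
$$w_i(\beta,t)=\frac{Y_i(t)e^{\beta^\top x_i(t)}}{\sum_jY_j(t)e^{\beta^\top x_j(t)}},\qquad\bar x(\beta,t)=\sum_iw_i(\beta,t)x_i(t).$$
The bias-corrected estimating functions are
$$W_i(\beta)=\int\{x_i(t)-\bar x(\beta,t)\}\{dN_i(t)-nw_i(\beta,t)\,d\bar N(t)\},\tag{2.1}$$
and $\sum_iW_i=\nabla l_c$. With $\varphi(a)=a-1-\log a$, the negative log EL ratio is
$$L(\beta)=\inf\Big\{\sum_i\varphi(a_i):a_i>0,\ \sum_ia_iW_i(\beta)=0\Big\},\tag{2.2}$$
where $\inf\emptyset=\infty$. This is the usual definition, because the best rescaling of any feasible $a$ has $\sum_ia_i=n$. If $\lambda=\lambda(\beta)$ makes the weights $a_i=(1+\lambda^\top W_i)^{-1}$ feasible, then $L=\sum_i\log(1+\lambda^\top W_i)$ (Owen 2001).

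The criterion of Wang, Wu and Zhao (2019) is
$$l_p(\beta)=-L(\beta)-n\sum_{j=1}^pp_{\gamma_n}(|\beta_j|).\tag{2.3}$$
We consider its maximization over $\mathbb R^p$ and over the convex set
$$\mathcal R_n=\{\beta:l_c(\beta)\ge\sup l_c-p\log n\}.\tag{2.4}$$

### 2.2 Asymptotic properties

For a function $f$ on $[0,1]$, let $|f|_*$ be $|f(0)|$ plus its total variation. We use the following conditions.

- **(C1)** The paths of $x$ are left continuous, and $\sup_n\sup_{|u|\le m}\mathbb E\exp(|u^\top x|_*)<\infty$ for every $m$.
- **(C2)** The target $\beta_0$ exists and $|\beta_0|$ is bounded. The probability $\Pr(Z\ge1)$ is bounded away from zero. The eigenvalues of $I$ and $S$ are bounded away from zero and infinity.
- **(C3)** For some $\varepsilon\in(0,1/2)$, $p\le n^{1/2-\varepsilon}$ for all large $n$.
- **(C4)** The penalty is $p_\gamma(t)=\gamma^2p_1(t/\gamma)$, where $p_1$ is continuous, concave and nondecreasing, vanishes at 0, and equals a positive constant on $[a_0,\infty)$. Moreover,
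$$n\gamma_n^2/\log(2p)\to\infty,\qquad\min_{j\le q}|\beta_{0j}|/\gamma_n\to\infty .$$

Condition (C4) covers SCAD (Fan and Li 2001), MCP (Zhang 2010) and hard thresholding. For a fixed law its rate conditions are exactly $\sqrt n\gamma_n\to\infty$ and $\gamma_n\to0$. The price of one large coefficient is
$$\tau_n=n\gamma_n^2\,p_1(a_0).$$

**Theorem 2.1.** *Assume (C1)–(C4). With probability tending to one, $l_p$ has a unique maximizer $\hat\beta$ over $\mathcal R_n$. It satisfies $|\hat\beta-\beta_0|=O_p(\sqrt{q/n})$ and the following.*

- *(Sparsity) $\Pr(\hat\beta_{(2)}=0\text{ and }\hat\beta_j\neq0\text{ for all }j\le q)\to1$.*
- *(Normality of $\hat\beta$) For any deterministic unit vectors $u_n\in\mathbb R^q$,*
$$\sqrt n\,(u_n^\top J_{11}^{-1}u_n)^{-1/2}\,u_n^\top(\hat\beta-\beta_0)_{(1)}\xrightarrow{d}N(0,1).$$
- *(Normality of the multiplier) Let $Q=S^{-1}-S^{-1}I_{\cdot1}J_{11}^{-1}I_{\cdot1}^\top S^{-1}$. If deterministic unit vectors $u_n\in\mathbb R^p$ satisfy $u_n^\top Qu_n\to\sigma^2$, then $\sqrt n\,u_n^\top\lambda(\hat\beta)\xrightarrow{d}N(0,\sigma^2)$.*

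Under the Cox model $J_{11}=I_{11}$, so this is the usual oracle property.

**Theorem 2.2.** *Assume (C1)–(C4). Let $A=(A_1,A_2)$ be a deterministic matrix with orthonormal rows. Suppose that $A_1$, its first $q$ columns, has fixed rank $r\ge1$ and nonzero singular values bounded away from zero. Under the hypothesis $A\beta_0=\theta_0$,*
$$2\Big\{\sup_{\beta\in\mathcal R_n}l_p(\beta)-\sup_{\beta\in\mathcal R_n,\ A\beta=\theta_0}l_p(\beta)\Big\}\xrightarrow{d}\chi^2_r .\tag{2.5}$$

We now turn to unrestricted maximization, with a law that does not depend on $n$. Two designs play a special role. In both, $x$ is constant in time and the Cox model holds with continuous cumulative baseline hazard $H_0$, where $0<H_0(1)<\infty$. Also $C$ is independent of $(x,T)$ and $\Pr(C\ge1)>0$.

- **Design G.** The vector $x$ is centered Gaussian with nonsingular covariance.
- **Design E.** The coordinates of $x$ are independent, and all but the first are standard normal. The first is $-\operatorname{sgn}(\beta_{01})\zeta$, where $\Pr(\zeta>t)=\exp\{t-(1+t)\log(1+t)\}$ for $t\ge0$.

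Both satisfy (C1) and (C2), since $x$ has a density and all exponential moments. Put
$$K_*=\min_{\theta>0}\frac{2(1+\cosh\theta)}\theta\approx4.467,\qquad K_0=\begin{cases}2K_*&\text{under Design G},\\ K_*&\text{otherwise}.\end{cases}$$

**Theorem 2.3.** *Let the law be fixed, let $q\ge2$, and assume (C1), (C2), (C4) and*
$$\limsup_{n\to\infty}\,(q-1)\tau_n/\log n<K_0 .\tag{2.6}$$
*With probability tending to one, $\hat\beta$ is the unique maximizer of $l_p$ over $\mathbb R^p$. Theorems 2.1 and 2.2 hold with $\mathbb R^p$ in place of $\mathcal R_n$.*

Neither value of $K_0$ can be increased. Let $\mathcal E_n$ be the event that some $\beta$ with exactly one nonzero coordinate satisfies
$$l_p(\beta)>\sup\Big\{l_p(\beta'):|\beta'-\beta_0|\le\tfrac12\min_{j\le q}|\beta_{0j}|\Big\}.$$
On $\mathcal E_n$, a fixed neighborhood of $\beta_0$ contains no global maximizer.

**Theorem 2.4.** *Assume Design G or Design E, $q\ge2$ and (C4).*

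- *If $\liminf(q-1)\tau_n/\log n>K_0$, then $\liminf\Pr(\mathcal E_n)>0$.*
- *If $\tau_n/\log n\to\infty$, then $\Pr(\mathcal E_n)\to1$.*

### 2.3 Selection by an information criterion

The critical order $\log n$ is also the order of the BIC penalty, so the constant matters for subset selection. Following the EL-based criterion of Variyath *et al.* (2010), define for $\mathcal A\subset\{1,\dots,p\}$
$$\mathrm{BIC}(\mathcal A)=2\inf\{L(\beta):\beta_j=0\text{ for }j\notin\mathcal A\}+|\mathcal A|\log n .$$
Call BIC consistent if its unique minimizer is $\{1,\dots,q\}$ with probability tending to one.

**Corollary 2.5.** *For every fixed law satisfying (C1) and (C2), BIC is consistent if $q\le9$. Under Design E it is consistent if and only if $q\le9$. Under Design G it is consistent if and only if $q\le18$.*

## 3 Applications

### 3.1 Gaussian covariates with the SCAD penalty

The simulations of Wang, Wu and Zhao (2019) use equicorrelated Gaussian covariates, $q=3$ and independent censoring. With follow-up stopped at time 1, this is Design G. For SCAD with the customary $a_0=3.7$ we have $\tau_n=2.35\,n\gamma_n^2$.

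Take $\gamma_n=c\sqrt{(\log n)/n}$ and let $c_*=(2K_*/4.7)^{1/2}\approx1.379$. The global maximizer has the oracle property if $c<c_*$, and global maximization is inconsistent if $c>c_*$. The choice $\gamma_n=n^{-1/3}$ meets the classical conditions, yet $\Pr(\mathcal E_n)\to1$. The maximizer over $\mathcal R_n$ has the oracle property in all these cases. None of this conflicts with their numerical results, which come from a local algorithm.

### 3.2 Nonproportional hazards

For a fixed law, the partial likelihood estimator that knows the true support has asymptotic covariance $I_{11}^{-1}S_{11}I_{11}^{-1}$ (Lin and Wei 1989). With $D=I_{21}-S_{21}S_{11}^{-1}I_{11}$, block inversion of $S$ gives
$$J_{11}=I_{11}S_{11}^{-1}I_{11}+D^\top(S_{22}-S_{21}S_{11}^{-1}S_{12})^{-1}D .$$
Thus $\hat\beta_{(1)}$ is at least as efficient as that oracle estimator. It is strictly more efficient in some direction exactly when $D\neq0$. This is the gain from extra estimating equations described by Qin and Lawless (1994). Here the extra equations are the scores of the discarded covariates.

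## 4 Discussions

For fixed $p$, the local theory needs only a lower bound on $n\gamma_n^2$ and $\gamma_n\to0$. The global theory needs an upper bound of order $\log n$, and Theorems 2.3 and 2.4 identify its constant. The restriction (2.4) avoids the difficulty at the cost of one ordinary Cox fit.

Condition (C1) is a stronger tail condition than those of Andersen and Gill (1982), and (C4) excludes unbounded penalties such as the adaptive LASSO. The unrestricted results are for fixed $p$, and we do not treat equality in (2.6). We do not claim that the exponent in (C3) is optimal. All results are asymptotic, and no numerical study is reported.

## A Appendix: Proofs of Theorems

We write "w.h.p." for "with probability tending to one", and $c$ for positive constants that may change from line to line.

### A.1 Proof of Theorem 2.1

Put $\rho=n^{-(1+\varepsilon)/4}$, $\kappa=n^{-\varepsilon/2}$, $\Delta=\beta-\beta_0$ and $\mathcal B=\{\beta:|\Delta|\le\rho\}$. By (C3),
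$$\sqrt{p/n}\le n^{-\varepsilon/4}\rho,\qquad\sqrt p\,\rho\le\kappa,\qquad\sqrt n\,\rho^2=\kappa .$$
Let $\|f\|_n^2=\mathbb P_nf^2$, $\bar\psi=\mathbb P_n\psi$ and $\xi=IS^{-1}\bar\psi$.

In this subsection $u$ is a deterministic unit vector. We write $X\prec s_n$, or $X=O_\prec(s_n)$, if $\Pr(|X|>n^\eta s_n)=O(n^{-m})$ for all $\eta,m>0$, uniformly in $u$. Here $|X|$ is first maximized over $i\le n$, $t\in[0,1]$, $\beta\in\mathcal B$ and unit vectors $v,v'$, whenever it depends on them. By a union bound, such an estimate holds simultaneously for $p$ choices of $u$. In particular, for a random matrix $M$,
$$|Mu|\prec\rho\quad\text{implies}\quad\|M\|\prec\sqrt p\,\rho\le\kappa .\tag{A-1}$$

We use the following consequence of Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). For a pointwise measurable VC-subgraph class and $m\ge2$, the $L^m$ norm of the supremum of the empirical process is at most a constant times the $L^m$ norm of the envelope. The constant depends only on $m$ and the VC index.

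The evaluations of a monotone process form a linearly ordered class, which has VC index at most 2. Hence, by the Jordan decomposition, any left or right continuous process $f$ for which every moment of $|f|_*$ is bounded satisfies
$$|\mathbb P_nf(t)-\mathbb Ef(t)|\prec n^{-1/2}.\tag{A-2}$$

**Lemma A.1.** *Under (C1)–(C3), w.h.p. $L$ is finite and smooth on $\mathcal B$, and*
$$\|n^{-1}\nabla^2l_c+I\|+\|n^{-1}\nabla^2L-J\|\prec\kappa,\tag{A-3}$$
$$n^{-1}u^\top\nabla l_c=u^\top(\bar\psi-I\Delta)+O_\prec(\rho^2),\tag{A-4}$$
$$u^\top\lambda=u^\top S^{-1}(\bar\psi-I\Delta)+O_\prec(\rho^2),\tag{A-5}$$
$$n^{-1}u^\top\nabla L=u^\top(J\Delta-\xi)+O_\prec(\rho^2).\tag{A-6}$$

*Proof. Step 1: the risk sets.* The Cauchy–Schwarz inequality gives $\Pr(Z\ge1)^2\le\alpha^{(0)}(\beta_0,t)\,\mathbb Ee^{-\beta_0^\top x(t)}$, so $\alpha^{(0)}$ is bounded below. By (C1), all moments of $|r^0|_*$, $|u^\top y^0|_*$ and $|u^\top\psi|$ are bounded. Therefore
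$$|r_i^0|_*+|u^\top y_i^0|_*+|u^\top\psi_i|\prec1,\qquad|y_i^0|\prec\sqrt p,$$
$$\|v^\top y^0\|_n+\Big\|\int v^\top y^0dN\Big\|_n+\|v^\top\psi\|_n\prec1 .$$
The second line holds because the three second-moment matrices have bounded operator norm, and their empirical versions are within $O_\prec(p/\sqrt n)$ of them in Frobenius norm.

Put $r_i=nw_i$, $y_i=x_i-\bar x$ and $V=\mathbb P_n(ryy^\top)$. We have
$$r_i=r_i^0e^{\Delta^\top y_i^0}\big/\,\mathbb P_n(r^0e^{\Delta^\top y^0}),\qquad|\Delta^\top y_i^0|\prec\kappa,\qquad\|\Delta^\top y^0\|_n\prec\rho .$$
By (A-2) the denominator is $1+O_\prec(\rho)$. So $r_i\prec1$ and $\|r-r^0\|_n\prec\rho$.

For any scalars $f_i$, the Cauchy–Schwarz inequality gives $|\mathbb P_n(fy^0)|\le\|f\|_n\sup_v\|v^\top y^0\|_n$. Together with (A-2) and $\mathbb E(r^0y^0)=0$, this yields
$$|\bar x-\mu|=|\mathbb P_n(ry^0)|\prec\rho,\qquad|\{\mathbb P_n(ry^0y^{0\top})-\omega\}u|\prec\rho .$$
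Since $V=\mathbb P_n(ry^0y^{0\top})-(\bar x-\mu)^{\otimes2}$, we get $|(V-\omega)u|\prec\rho$ and $\|V\|\prec1$. Now $-n^{-1}\nabla^2l_c=\int V\,d\bar N$ and $|\int\omega u\,d(\bar N-F)|\prec\sqrt{p/n}$. Hence
$$|(n^{-1}\nabla^2l_c+I)u|\prec\rho .\tag{A-7}$$
With (A-1), this proves the first half of (A-3).

*Step 2: the score.* At $\beta_0$, (A-2) gives $u^\top(\bar x-\mu)=\mathbb P_n(r^0u^\top y^0)+O_\prec(n^{-1})$. Thus
$$n^{-1}u^\top\nabla l_c(\beta_0)-u^\top\bar\psi=-n^{-2}\sum_{i,j}\int r_j^0\,u^\top y_j^0\,d(N_i-F)+O_\prec(n^{-1}).$$
The summands have bounded moments. For $i\ne j$ they have mean zero given either subject. Two applications of Burkholder's inequality bound every $L^m$ norm of the off-diagonal sum by $O(n)$, and the diagonal sum obeys the same bound trivially. The right side is therefore $O_\prec(n^{-1})$.

Integrating (A-7) from $\beta_0$ to $\beta$ proves (A-4). In particular, $\bar W=\mathbb P_nW$ satisfies $|\bar W|\prec\rho$.

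*Step 3: the multiplier.* By (2.1),
$$W_i-\psi_i=-\int(r_i-r_i^0)y_i^0\,d\bar N-\int(\bar x-\mu)(dN_i-r_i\,d\bar N)-\int r_i^0y_i^0\,d(\bar N-F).$$
The last two terms have Euclidean norm $O_\prec(\rho)$; for the last one, integrate by parts in each coordinate. Step 1 then gives
$$\|u^\top(W-\psi)\|_n+\mathbb P_n|v^\top(W-\psi)|\prec\rho .$$
Directly from (2.1), $|u^\top W_i|+\|v^\top W\|_n\prec1$ and $|W_i|\prec\sqrt p$. Let $\hat S=\mathbb P_nWW^\top$. Then
$$(\hat S-S)u=\mathbb P_n\{W(W-\psi)^\top u\}+\mathbb P_n\{(W-\psi)\psi^\top u\}+(\mathbb P_n\psi\psi^\top-S)u=O_\prec(\rho),$$
and so $\|\hat S-S\|\prec\kappa$.

Let $\Phi(\beta,\lambda)=\mathbb P_n\log(1+\lambda^\top W)$. If $\max_i|\lambda^\top W_i|\le1/2$, then $\Phi\le\lambda^\top\bar W-\lambda^\top\hat S\lambda/4$. For $\bar W\ne0$, this is negative on a sphere whose radius is a large constant times $|\bar W|$, and on that sphere $|\lambda^\top W_i|\prec\kappa$. For $\bar W=0$ the maximizer is $\lambda=0$. In either case the strictly concave function $\Phi(\beta,\cdot)$ has a stationary point with
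$$|\lambda|=O(|\bar W|)\prec\rho .$$
It is smooth in $\beta$ by the implicit function theorem. The weights $a_i=(1+\lambda^\top W_i)^{-1}$ satisfy $|a_i-1|\prec\kappa$ and $\|a-1\|_n\prec\rho$.

The equation $\mathbb P_n(aW)=0$ can be written as $\bar W=\mathbb P_n(aWW^\top)\lambda$. Also $|\mathbb P_n\{(a-1)WW^\top u\}|\prec\rho$. Hence $u^\top(\bar W-S\lambda)=O_\prec(\rho^2)$. Applying this and (A-4) in the direction $S^{-1}u$ proves (A-5).

*Step 4: derivatives of $L$.* The Jacobian of $W_i$ is the symmetric matrix
$$\dot W_i=-\int V\,dN_i-\int r_i(y_iy_i^\top-V)\,d\bar N .$$
With $U_v=\mathbb P_n\{ry(y^\top v)^2\}$, the second derivative in direction $v$ is
$$\ddot W_i=-\int U_v\,dN_i-\int r_i\{y_i(y_i^\top v)^2-2(y_i^\top v)Vv-y_i\,v^\top Vv-U_v\}\,d\bar N .$$
Step 1 gives
$$\|v^\top\dot Wu\|_n\prec1,\qquad\|v'^\top\dot Wv\|_n\prec\sqrt p,\qquad\mathbb P_n|\ddot W|\prec\sqrt p .$$
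Since $\mathbb P_n\dot W=n^{-1}\nabla^2l_c$, the first bound and (A-7) give $|\{\mathbb P_n(a\dot W)+I\}u|\prec\rho$. As $n^{-1}\nabla L=\mathbb P_n(a\dot W)\lambda$, (A-6) follows from (A-5).

Implicit differentiation gives
$$n^{-1}v^\top\nabla^2L\,v=\mathbb P_n\{a\lambda^\top\ddot W-a^2(\lambda^\top\dot Wv)^2\}+g_v^\top\{\mathbb P_n(a^2WW^\top)\}^{-1}g_v,$$
where $g_v=\mathbb P_n(a\dot Wv)-\mathbb P_n\{a^2W(\lambda^\top\dot Wv)\}$. The first term is $O_\prec(\sqrt p\,\rho)$. Moreover $g_v=-Iv+O_\prec(\kappa)$ and $\|\mathbb P_n(a^2WW^\top)-S\|\prec\kappa$. This completes the proof of (A-3). $\square$

As in Kim *et al.* (2008), we identify the penalized estimator with an oracle estimator. The next lemma makes the comparison.

**Lemma A.2.** *Assume (C1)–(C4). Let $\beta^*\in\mathcal B$ be random, with $\beta^*_{(2)}=0$ and $\max_j|\beta_j^*-\beta_{0j}|=o_p(\gamma_n)$. Let $\mathcal H$ be an affine space containing $\beta^*$. Suppose that*
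$$\nabla L(\beta^*)^\top(\beta-\beta^*)=\sum_{j>q}g_j\beta_j\quad\text{for all }\beta\in\mathcal H,$$
*where $\max_j|g_j|=o_p(n\gamma_n)$. Then w.h.p. $\beta^*$ is the unique maximizer of $l_p$ on $\mathcal B\cap\mathcal H$.*

*Proof.* W.h.p. the penalty at $\beta^*$ equals $q\tau_n$. By (A-3), on $\mathcal B\cap\mathcal H$,
$$l_p(\beta^*)-l_p(\beta)\ge\sum_{j\le q}\{cn(\beta_j-\beta_j^*)^2+np_{\gamma_n}(|\beta_j|)-\tau_n\}+\sum_{j>q}\{cn\beta_j^2+np_{\gamma_n}(|\beta_j|)-|g_j\beta_j|\}.$$
For $j\le q$ the last two terms cancel unless $|\beta_j|<a_0\gamma_n$. In that case $|\beta_j-\beta_j^*|/\gamma_n\to\infty$ uniformly in $j$, so the quadratic term exceeds $\tau_n$.

For $j>q$, concavity gives $p_\gamma(t)\ge p_1(1)\gamma t$ when $t\le\gamma$, while $t^2\ge\gamma t$ when $t\ge\gamma$. So the first two terms add up to at least a constant times $n\gamma_n|\beta_j|$. Thus w.h.p. each summand is positive unless $\beta_j=\beta_j^*$, when it is zero. $\square$

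*Proof of Theorem 2.1.* By (A-4) and (A-6), both $|\nabla l_c(\beta_0)|$ and $|\nabla L(\beta_0)|$ are $O_p(\sqrt{np})=o_p(n\rho)$. By (A-3) and concavity along rays from $\beta_0$, w.h.p.
$$l_c(\beta)\le l_c(\beta_0)-cn\rho^2\quad\text{and}\quad|\nabla l_c(\beta)|\ge cn\rho\qquad\text{for all }\beta\notin\mathcal B.\tag{A-8}$$
Since $p\log n=o(n\rho^2)$, w.h.p. $\mathcal R_n\subset\mathcal B$. Also, by (A-3), any point within $O_p(\sqrt{p/n})$ of $\beta_0$ has $\sup l_c-l_c(\beta)=O_p(p)$. Such a point lies in $\mathcal R_n$ w.h.p.

Let $\beta^o$ minimize $L$ on $\mathcal B\cap\{\beta_{(2)}=0\}$. Strong convexity gives $|\beta^o-\beta_0|=O_p(\sqrt{p/n})$. So w.h.p. $\beta^o\in\mathcal R_n$ and $\nabla L(\beta^o)_{(1)}=0$. Apply (A-6) in the direction $(J_{11}^{-1}u,0)$, and then in the coordinate directions $j>q$. This gives
$$u^\top(\beta^o-\beta_0)_{(1)}=u^\top J_{11}^{-1}\xi_{(1)}+O_\prec(\rho^2),\tag{A-9}$$
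$$n^{-1}\nabla L(\beta^o)_{(2)}=J_{21}J_{11}^{-1}\xi_{(1)}-\xi_{(2)}+O_\prec(\rho^2)\quad\text{in each coordinate}.$$
Each coordinate of a leading term is an average of independent centered variables with bounded moments of all orders. Truncation at $n^{1/4}$ and Bernstein's inequality bound the largest of them by $O_p(\sqrt{\log(2p)/n})$. Since $\rho^2=\kappa n^{-1/2}$,
$$\max_j|\beta_j^o-\beta_{0j}|+n^{-1}\max_j|\partial_jL(\beta^o)|=o_p(\gamma_n).\tag{A-10}$$

Lemma A.2 with $\mathcal H=\mathbb R^p$ shows that w.h.p. $\beta^o$ is the unique maximizer of $l_p$ on $\mathcal B$, and hence on $\mathcal R_n$. Sparsity follows from (A-10).

We have $\operatorname{Cov}(\sqrt n\,\xi)=J$. Thus (A-9) gives the rate $\sqrt{q/n}$ and, by Lyapunov's theorem, the normality of $\hat\beta$. Finally, (A-5) and (A-9) give $u^\top\lambda(\hat\beta)=u^\top Q\bar\psi+o_p(n^{-1/2})$, and $QSQ=Q$. $\square$

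### A.2 Proof of Theorem 2.2

Let the $r$ orthonormal rows of $\Pi$ span the row space of $A_1$, and put $z_n=\sqrt n\,\Pi(\hat\beta-\beta_0)_{(1)}$. Let $\tilde\beta$ minimize $L$ on $\mathcal B$ subject to $\beta_{(2)}=0$ and $\Pi(\beta-\beta_0)_{(1)}=0$. By (A-3), uniformly on $\mathcal B\cap\{\beta_{(2)}=0\}$,
$$2\{L(\beta)-L(\hat\beta)\}=\{1+o_p(1)\}\,n(\beta-\hat\beta)_{(1)}^\top J_{11}(\beta-\hat\beta)_{(1)} .$$
The constrained minimum of the quadratic form is $z_n^\top(\Pi J_{11}^{-1}\Pi^\top)^{-1}z_n$, attained within $O_p(n^{-1/2})$ of $\hat\beta$. Theorem 2.1 and the Cramér–Wold device give
$$2\{L(\tilde\beta)-L(\hat\beta)\}\xrightarrow d\chi_r^2,\qquad|\tilde\beta-\hat\beta|=O_p(n^{-1/2}).$$

Consequently $\tilde\beta\in\mathcal R_n$ w.h.p., and $|\nabla L(\tilde\beta)-\nabla L(\hat\beta)|=O_p(\sqrt n)$. The first-order condition gives $\nabla L(\tilde\beta)_{(1)}=A_1^\top\nu$, where we may take $|\nu|=O_p(\sqrt n)$. If $A\beta=\theta_0$, then $A(\beta-\tilde\beta)=0$, and so
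$$\nabla L(\tilde\beta)^\top(\beta-\tilde\beta)=\{\nabla L(\tilde\beta)_{(2)}-A_2^\top\nu\}^\top\beta_{(2)} .$$
By (A-10), Lemma A.2 applies. So w.h.p. $\tilde\beta$ maximizes $l_p$ on $\mathcal B\cap\{A\beta=\theta_0\}$. The penalties at $\hat\beta$ and $\tilde\beta$ both equal $q\tau_n$ w.h.p., which proves (2.5). $\square$

### A.3 Proof of Theorem 2.3

From now on the law is fixed, $\varepsilon=1/4$ and $\ell=\log n$. Given $K>0$, call $a\in(0,\infty)^n$ *admissible* if $\sum_i\varphi(a_i)\le K\ell$, and put $b_i=a_i-1$. The elementary bound $\varphi(1+b)\ge b^2/\{2(1+|b|)\}$ gives first $|b_i|\le2K\ell+1$, and then
$$|b|\le2K\ell+1 .\tag{A-11}$$

The key step is a deterministic inequality for a single risk set.

**Lemma A.3.** *Fix $K'>K>0$. For all large $n$ the following holds for every admissible $a$ and every probability vector $w\in\mathbb R^n$. Let $h=-\sum_iw_i\log w_i$ and $G=-\sum_ib_iw_i(\log w_i+h)$. Then*
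$$G\le\ell-h+1\quad\text{if }h\ge6\log\ell,\qquad G\le(K'/K_*)\ell-h\quad\text{if }h<6\log\ell .$$

*Proof.* Suppose $h\ge6\log\ell$, and let $\mathcal I=\{i:w_i\ge\ell^{-6}\}$. Splitting at $w_i=1/n$ shows that
$$\sum_iw_i(\log w_i+h)^2\le\sum_iw_i\log^2w_i\le2\ell^2 .$$
By the Cauchy–Schwarz inequality and (A-11), the indices outside $\mathcal I$ contribute at most $\sqrt2\,\ell^{-2}|b|=o(1)$ to $G$.

On $\mathcal I$ we have $\log w_i+h\ge0$ and $-b_i\le1$. Since $h\le\ell$, these indices contribute at most
$$\sum_{i\in\mathcal I}w_i\log(nw_i)=\ell-h-\sum_{i\notin\mathcal I}w_i\log(nw_i)\le\ell-h+e^{-1}.$$
The last step uses $w\log(nw)\ge-1/(en)$. This proves the first bound.

Now suppose $h<6\log\ell$, and put $g_i=-w_i(\log w_i+h)$. Merging all atoms other than $i$ cannot increase the entropy, so $h\ge-w_i\log w_i-(1-w_i)\log(1-w_i)$. For $0<w_i<1$, put $\theta=\log\{(1-w_i)/w_i\}$. Then
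$$g_i\le w_i(1-w_i)\log\frac{1-w_i}{w_i}=\frac\theta{2(1+\cosh\theta)}\le\frac1{K_*}.$$
If $w_i$ is 0 or 1, then $g_i=0$. Also $\sum_i|g_i|\le2h$.

Choose $\eta>0$ with $(1+\eta)K<K'$, and $B\ge1$ such that $b\le(1+\eta)\varphi(1+b)$ for all $b\ge B$. Separating the indices with $b_i\ge B$ gives
$$G\le2Bh+(1+\eta)K\ell/K_* .$$
Since $h=o(\ell)$, the second bound follows. $\square$

**Lemma A.4.** *For a fixed law satisfying (C1) and (C2):*

1. *For all $K,M>0$, w.h.p. $L(\beta)\ge K\ell$ for every $\beta\notin\mathcal B$ with $|\beta|\le M$.*
2. *For all $K<K_0$, w.h.p. $L(\beta)\ge K\ell$ for every $\beta\notin\mathcal B$.*

*Proof.* If $L(\beta)<K\ell$, some admissible $a$ satisfies $\sum_ia_iW_i(\beta)=0$. All events used below are free of $a$ and $\beta$.

*Part 1.* By (C1), $x^*=\max_i\sup_t|x_i(t)|=o_p(\ell)$. For $|\beta|\le M$ we have $nw_i\le e^{2Mx^*}/\mathbb P_nY(1)$, so $\max_i|W_i|\le n^{o_p(1)}$. By (A-11),
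$$|\nabla l_c(\beta)|=\Big|\sum_ib_iW_i(\beta)\Big|\le n^{1/2+o_p(1)} .$$
As $n\rho=n^{11/16}$, (A-8) forces $\beta\in\mathcal B$.

*Part 2, Step 1: a weighted partial likelihood.* Let $\mathcal D$ be the set of observed failures and $d=|\mathcal D|$. For $k\in\mathcal D$, put $w_{ik}=w_i(\beta,Z_k)$ and let $h_k$ be the entropy of this weight vector. The function
$$l_a(\beta)=\sum_{k\in\mathcal D}a_k\log(nw_{kk})$$
is concave in $\beta$. We claim that there is a constant $M$ such that, w.h.p.,
$$l_a(\beta)<-3n\quad\text{for all }|\beta|>M\text{ and all admissible }a .\tag{A-12}$$

On the ball $|\beta-\beta_0|\le1$ we have $\max_k|\log(nw_{kk})|=o_p(\ell)$. By (A-11), $l_a=l_c+d\ell+o_p(n)$ there, uniformly in $a$. By (A-2), for each $\beta$,
$$n^{-1}\{l_c(\beta)+d\ell\}\xrightarrow{P}f(\beta)=\mathbb E\int\{\beta^\top x-\log\alpha^{(0)}(\beta,\cdot)\}\,dN .$$
Pointwise convergence in probability of concave functions is uniform on compact sets (Andersen and Gill 1982, Theorem II.1). The limit $f$ is concave, with gradient 0 and Hessian $-I$ at $\beta_0$.

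Hence w.h.p. $l_a(\beta_0)=O(n)$, and $l_a\le l_a(\beta_0)-cn$ on the boundary of the ball. By concavity, $l_a(\beta)\le l_a(\beta_0)-cn|\beta-\beta_0|$ outside the ball. This proves (A-12).

*Step 2: the constraint in direction $\beta$.* For every $i$ at risk at $Z_k$,
$$\beta^\top\{x_i(Z_k)-\bar x(\beta,Z_k)\}=\log w_{ik}+h_k ,$$
and these numbers have mean zero under the weights $w_{ik}$. Let $G_k$ be the quantity in Lemma A.3 for these weights. Then (2.1) gives
$$0=\beta^\top\sum_ia_iW_i=\sum_{k\in\mathcal D}\{a_k(\log w_{kk}+h_k)+G_k\}=l_a(\beta)+\sum_{k\in\mathcal D}\{G_k-(\ell-h_k)\}-\sum_{k\in\mathcal D}b_k(\ell-h_k).$$
The last sum is $O(\sqrt n\,\ell^2)$. Let $d_*$ be the number of $k\in\mathcal D$ with $h_k<6\log\ell$. For any fixed $K'>K$ and large $n$, Lemma A.3 yields
$$l_a(\beta)\ge-2n-(K'/K_*-1)\,d_*\ell .\tag{A-13}$$

If $K<K_*$, take $K'=K_*$. Then (A-12) gives $|\beta|\le M$, and Part 1 gives $\beta\in\mathcal B$.

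*Step 3: Design G.* Let $K<2K_*$, and take $K'=(2-\eta)K_*>K$ with $0<\eta<1$. It suffices to show that $d_*=O_p(n/\ell^2)$, uniformly in $(a,\beta)$. Indeed, (A-13) then gives $l_a(\beta)\ge-3n$ w.h.p., and we conclude as before.

A linear change of coordinates does not affect the weights. So we may assume that $x$ is standard normal and $\beta_0^\top x_i=\sigma x_{i1}$ with $\sigma>0$. Write
$$Y_i(t)=\mathbb I\{C_i\ge t,\ E_i\ge H_0(t)e^{\beta_0^\top x_i}\},\tag{A-14}$$
where the $E_i$ are standard exponential and independent of the covariates and censoring times. Put $\vartheta=\eta^2/200$. The following hold w.h.p.

- We have $\max_iE_i\le2\ell$ and $\max_i|x_i|\le(1+\vartheta)\sqrt{2\ell}$.
- For every $y\in\mathbb R^p$ with $|y|^2\le2(1-2\vartheta)\ell$, the unit lattice cube containing $y$ contains at least $n^{1-2\vartheta}e^{-|y|^2/2}$ points $x_i$ with $C_i\ge1$ and $E_i\ge\vartheta\ell$.

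For the second statement, there are $O(\ell^{p/2})$ cubes. Each count is binomial with mean at least $n^{1-\vartheta-o(1)}e^{-|y|^2/2}\ge n^{\vartheta-o(1)}$, so Chernoff's bound applies.

Call $t\le1$ *late* if $H_0(t)\ge\ell^{-2}$. The expected number of failures at other times is at most $n\ell^{-2}\mathbb Ee^{\beta_0^\top x}$. It remains to show that the entropy is at least $6\log\ell$ at all late times.

For late $t$, put $m_t=\sigma^{-1}\log\{\vartheta\ell/H_0(t)\}-1$. This is positive and of exact order $\log\ell$, uniformly in $t$. Every subject at risk at $t$ has $x_{i1}\le m_t+O(1)$. Conversely, if $y_1\le m_t$, the subjects counted above are at risk at $t$. Thus $s_t=\log\mathbb P_n\{Y(t)e^{\beta^\top x}\}$ satisfies
$$s_t\ge\beta^\top y-\tfrac12|y|^2-\sqrt p\,|\beta|-2\vartheta\ell\qquad\text{if }y_1\le m_t\text{ and }|y|^2\le2(1-2\vartheta)\ell .\tag{A-15}$$

On the other hand, $l_a(\beta)=\sum_{k\in\mathcal D}a_k(\beta^\top x_k-s_{Z_k})$ and $s_{Z_k}\ge s_1$. W.h.p. we have $d\ge cn$, $\sum_{\mathcal D}a_k=d\{1+o(1)\}$ and $\sum_{\mathcal D}a_k|x_k|=O(n)$. So (A-13), with $d_*\le d$, gives
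$$s_1\le O(|\beta|)+(1-\eta+\vartheta)\ell .\tag{A-16}$$
For $\beta\neq0$, take $t=1$ and $y=m_1\beta/|\beta|$ in (A-15). Comparison with (A-16) shows that $|\beta|=O(\ell/\log\ell)$.

Let $y^t$ be $\beta$ with its first coordinate replaced by $\min(\beta_1,m_t)$, and put $\nu_t=(\beta_1-m_t)_+$. Every $y$ on the segment from 0 to $y^1$ satisfies $y_1\le m_1$ and $\beta^\top y\ge|y|^2$. Hence (A-15) and (A-16) give
$$\min\{\tfrac12|y^1|^2,\ (1-2\vartheta)\ell\}\le(1-\eta+4\vartheta)\ell .$$
The minimum must be the first entry. As $|y^t-y^1|=O(\log\ell)$, we get $|y^t|^2\le2(1-\eta/2)\ell$ for all late $t$.

Now use (A-15) with $y=y^t$, and recall that $\nu_t\le|\beta|=o(\ell)$. For every $i$ at risk at $t$,
$$s_t\ge\tfrac12|y^t|^2+\nu_tm_t-3\vartheta\ell,\qquad\beta^\top x_i\le|y^t|\sqrt{2\ell}+\nu_tm_t+3\vartheta\ell .$$
Therefore
$$\log w_i(\beta,t)=\beta^\top x_i-\ell-s_t\le-\tfrac12(\sqrt{2\ell}-|y^t|)^2+6\vartheta\ell\le-(\eta^2/16-6\vartheta)\ell\le-\eta^2\ell/32 .$$
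The entropy at each late time is thus at least $\eta^2\ell/32$, which exceeds $6\log\ell$ for large $n$. $\square$

*Proof of Theorem 2.3.* Choose $K$ strictly between the two sides of (2.6). By Step 3 of Lemma A.1, at $\beta_0$ we have
$$L(\beta_0)\le n\lambda^\top\bar W=O(n|\bar W|^2)=O_p(1).$$
Hence $-l_p(\beta_0)=q\tau_n+O_p(1)$.

Let $\beta\notin\mathcal B$. If some $|\beta_j|\ge a_0\gamma_n$, Part 2 of Lemma A.4 gives $-l_p(\beta)\ge K\ell+\tau_n$. Otherwise $|\beta|\le1$ for large $n$, and Part 1 gives $-l_p(\beta)\ge3K\ell$. Since $q\le2(q-1)$, both bounds exceed $q\tau_n$ by a positive multiple of $\ell$.

So w.h.p. every point outside $\mathcal B$ is worse than $\beta_0$, and $\beta_0$ also satisfies the null hypothesis. Sections A.1 and A.2 identified the unconstrained and constrained maximizers over $\mathcal B$ as $\hat\beta$ and $\tilde\beta$. $\square$

### A.4 Proof of Theorem 2.4

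**Lemma A.5.** *Assume Design G or E with $p\ge2$, and fix $s>1$. There are deterministic vectors $\beta^{(n)}$, supported on the first coordinate, and a finite random variable $\Xi$ such that*
$$\liminf_n\Pr\{L(\beta^{(n)})<K\ell\}\ge\Pr(\Xi<K)\quad\text{for every }K .$$
*Moreover, $\Pr(\Xi<K)>0$ whenever $K>sK_0$.*

*Proof. Step 1: representation.* In both designs $x=\zeta c_0+z$, where $\zeta$ is a nonzero multiple of the first covariate, $z$ is independent of $\zeta$, and $\beta_0^\top c_0\le0$. The first coordinate of $z$ is zero, and we identify $z$ with a vector in $\mathbb R^{p-1}$ that has a positive density. In Design G, take $\zeta$ to be the standardized first covariate, with its sign chosen so that $\operatorname{Cov}(\zeta,\beta_0^\top x)\le0$.

Let $g(t)=-\log\Pr(\zeta>t)$ and $t_n=g^{-1}(\ell)$. The function $g$ is convex. We have $g'(t)\sim t$ in Design G and $g'(t)=\log(1+t)$ in Design E. With $\alpha=K_0/K_*\in\{1,2\}$, it follows that
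$$t_ng'(t_n)\sim\alpha\ell,\qquad g'(t_n)\{g^{-1}(\ell+y)-t_n\}\to y\quad\text{locally uniformly in }y .$$
Put $B_n=sg'(t_n)$ and define $\beta^{(n)}$ by $\beta^{(n)\top}x=B_n\zeta$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, with independent identically distributed marks $(z_i,C_i,E_i)$. Since $L$ does not depend on the order of the subjects, we may realize the $n$th sample by $\zeta_i=g^{-1}\{\log(\Gamma_{n+1}/\Gamma_i)\}$ and (A-14). Put
$$X_{ni}=(B_n(\zeta_i-t_n),\,z_i),\qquad X_i=(-s\log\Gamma_i,\,z_i).$$
Almost surely $X_{ni}\to X_i$ for each $i$. By convexity of $g$, uniformly in $i\le n$,
$$B_n(\zeta_i-t_n)\le s\{g(\zeta_i)-\ell\}=-s\log\Gamma_i+o(1).\tag{A-17}$$

For each $i$, the process $Y_i$ eventually equals a process $Y_i^*$ that depends only on the $i$th mark. Indeed, $Y_i$ does not depend on $n$ if $\beta_0^\top c_0=0$, and it is eventually $\mathbb I(C_i\ge t)$ if $\beta_0^\top c_0<0$. Call $i$ a *survivor* if $Y_i^*(1)=1$. This has positive conditional probability for every value of $z_i$, and there are infinitely many survivors almost surely.

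*Step 2: limits of the estimating functions.* Define
$$w_i^*(t)=\frac{Y_i^*(t)\Gamma_i^{-s}}{\sum_jY_j^*(t)\Gamma_j^{-s}},\qquad\bar X(t)=\sum_iw_i^*(t)X_i,\qquad\Omega_i=-\int w_i^*(X_i-\bar X)\,dF .$$
The series $\sum_i\Gamma_i^{-s}(1+|X_i|)$ converges almost surely. Hence $w_i^*$ and $\bar X$ have bounded variation, and $\sum_i\Omega_i=0$ with absolute convergence.

The function $e^y(1+|y|)$ is increasing. So (A-17) and dominated convergence give, almost surely and uniformly in $t$,
$$w_i(\beta^{(n)},t)\to w_i^*(t),\qquad\bar X_n(t):=\sum_{i\le n}w_i(\beta^{(n)},t)X_{ni}\to\bar X(t).$$

Let $\Omega_{ni}$ be the image of $W_i(\beta^{(n)})/n$ under the invertible linear map $x\mapsto(B_n\zeta,z)$. Since $\sup_t|\bar N-F|\to0$ in probability, $\Omega_{ni}\to\Omega_i$ in probability for each $i$. Also $\mathbb P_n(|\zeta|+|z|)=O_p(1)$ and $B_n=o(\ell)$, so
$$-\frac1\ell\sum_{i\le n}\Omega_{ni}=\frac1{n\ell}\sum_{k\in\mathcal D}\{\bar X_n(Z_k)-X_{nk}\}\xrightarrow Pv_0:=(\alpha sF(1),0,\dots,0).\tag{A-18}$$

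*Step 3: a feasible reweighting.* We claim that 0 is interior to the convex hull of finitely many $\Omega_i$. If not, it is not interior to the convex hull of all of them. Then some $v\ne0$ has $v^\top\Omega_i\ge0$ for all $i$. Since $\sum_i\Omega_i=0$, this forces $v^\top\Omega_i=0$ for all $i$.

For a survivor, $\Omega_i=-\Gamma_i^{-s}R\,(X_i-X^\circ)$, where $R>0$ and $X^\circ$ do not depend on $i$. So the points $X_i$ of all survivors $i\ge3$ would lie in one hyperplane. Almost surely this is impossible, because any $p+1$ of the $X_i$ have a joint density. This proves the claim.

It follows that
$$\Xi=\inf\Big\{\sum_ic_i:\ c_i\ge0,\text{ finitely many nonzero},\ \sum_ic_i\Omega_i=v_0\Big\}$$
is finite. The claim also shows that this infimum is upper semicontinuous under perturbation of $v_0$ and of each $\Omega_i$. To see this, keep a nearly optimal set of coefficients. The small residual can then be written as a nonnegative combination of the finitely many perturbed vectors from the claim, at a cost proportional to its norm.

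Fix $\eta>0$. By Step 2, w.h.p. there are $c_i\ge0$ with
$$\sum_ic_i\le\Xi+\eta,\qquad\sum_ic_i\Omega_{ni}=-\ell^{-1}\sum_{i\le n}\Omega_{ni}.$$
The weights $a_i=1+\ell c_i$ are feasible in (2.2), and $\varphi(a_i)\le\ell c_i$. So $L(\beta^{(n)})\le(\Xi+\eta)\ell$ w.h.p., which proves the first assertion.

*Step 4: the constant.* Let $\theta_*$ attain the minimum defining $K_*$. Condition on the points and marks with $i\ge3$, and on subjects 1 and 2 being survivors. Then $(\Gamma_1,\Gamma_2)$ is uniform on $0<\Gamma_1<\Gamma_2<\Gamma_3$. Independently, $(z_1,z_2)$ has a positive density.

With $\theta=s\log(\Gamma_2/\Gamma_1)$, the first coordinate of $\Omega_2$ is
$$\Omega_{21}=\int w_2^*\Big\{w_1^*\theta+s\sum_{i\ge3}w_i^*\log(\Gamma_2/\Gamma_i)\Big\}dF .$$
As $\Gamma_2\to0$ and $\theta\to\theta_*$, this tends to $F(1)\theta_*/\{2(1+\cosh\theta_*)\}=F(1)/K_*$. Hence, for $K>s\alpha K_*=sK_0$, the event $\Omega_{21}>\alpha sF(1)/K$ has positive probability.

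Fix $(\Gamma_1,\Gamma_2)$ in this event. The weights $w_i^*$ do not depend on $(z_1,z_2)$. If $z_1=z_2=z^*$, the remaining coordinates of $\Omega_2$ equal
$$\int w_2^*\sum_{i\ge3}w_i^*(z_i-z^*)\,dF,$$
which vanishes for exactly one $z^*$. At this point $\Omega_2$ is a positive multiple of $v_0$, so $\Xi\le\alpha sF(1)/\Omega_{21}<K$.

The claim in Step 3 used only the positions of survivors with $i\ge3$, so it holds at this point too. By upper semicontinuity, $\Xi<K$ on a neighborhood of $(z^*,z^*)$. That neighborhood has positive probability. $\square$

*Proof of Theorem 2.4.* For large $n$, every $\beta'$ in the neighborhood defining $\mathcal E_n$ has $q$ coordinates larger than $a_0\gamma_n$ in absolute value. Hence $-l_p(\beta')\ge q\tau_n$. On the other hand, $-l_p(\beta^{(n)})\le L(\beta^{(n)})+\tau_n$. So $\mathcal E_n$ occurs whenever $L(\beta^{(n)})<(q-1)\tau_n$.

For the first assertion, choose $s>1$ and $K$ with $sK_0<K<\liminf(q-1)\tau_n/\ell$, and apply Lemma A.5. For the second, apply the lemma with $s=2$ and let $K\to\infty$. $\square$

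### A.5 Proof of Corollary 2.5

The BIC of the true support lies between $q\ell$ and $q\ell+2L(\beta_0)=q\ell+O_p(1)$. Every strict superset has BIC at least $(q+1)\ell$.

If $\mathcal A$ omits a true covariate, all vectors supported on $\mathcal A$ lie outside $\mathcal B$ for large $n$. For such a nonempty $\mathcal A$ and any $K<K_0$, Part 2 of Lemma A.4 gives $\mathrm{BIC}(\mathcal A)\ge(2K+1)\ell$ w.h.p. The empty set is excluded by Part 1. So BIC is consistent if $q<2K_0+1$.

Now suppose $q>2K_0+1$ under Design G or E. Choose $K\in(K_0,(q-1)/2)$ and $s\in(1,K/K_0)$. By Lemma A.5, $\mathrm{BIC}(\{1\})<(2K+1)\ell<q\ell$ with probability bounded away from zero. Finally, $2K_*+1\approx9.93$ and $4K_*+1\approx18.87$. $\square$
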